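\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bE}{\mathbb E}
\newcommand{\sA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\To}{\Rightarrow}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Universality of the Brownian Bridge for Conditioned Renewal Processes, with Applications to Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a renewal process conditioned to have exactly $n$ events in a fixed time horizon, as $n\to\infty$. The inter-arrival distribution $F$ is only required to satisfy $F(0)=0<F(x)$ for $x>0$. We prove that if the counting process, centered at the uniform rate and scaled by any constants, converges in finite dimensional distributions along the full sequence, then the limit is a multiple of the Brownian bridge. This follows from a dichotomy. If $x\log F(x)\to0$ as $x\downarrow0$, then an explicit scaling gives functional convergence to the Brownian bridge along a set of $n$ of logarithmic density one. The set has natural density one if, in addition, $F$ has a bounded density. If $x\log F(x)\not\to0$, then the unscaled fluctuations are tight along a subsequence. Examples show that the exceptional set in the first case cannot be removed, and that in the second case non-Gaussian limits can occur along a set of density one. As an application, we determine the form of every limit of the workload in a critically loaded single server queue with conditioned renewal arrivals and finite variance service times.

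\medskip
\noindent\emph{Keywords:} renewal process; conditional limit theorem; exchangeable increments; exponential tilting; transitory queues; workload.

\noindent\emph{MSC:} 60F17, 60K05, 60K25, 60F10.
\end{abstract}

\section{Introduction}

This paper determines the possible functional limits of a renewal process that is conditioned on the event $\sA_n$ of having exactly $n$ arrivals in a fixed horizon. For a Poisson process the conditioned arrival epochs are uniform order statistics, and the limit is a Brownian bridge. No other renewal process has the order statistics property \cite{Li85}. Honnappa, Jain and Ward \cite{HJW14,HJW17} proposed that the Brownian bridge is nevertheless the limit for general inter-arrival distributions, so that one diffusion model would serve for all such traffic. In particular, \cite[Theorem 4.1]{HJW17} asserts convergence to the standard bridge on the scale $\sqrt n$.

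That statement is not correct as it stands. It fails for gamma inter-arrival times (Section~\ref{sec:gamma}), and there are distributions with bounded density for which no scaling gives a nonzero limit (Example~\ref{ex:exceptional}). The conditioning makes a typical gap of order at most $1/n$, so the process samples the distribution $F$ on smaller and smaller scales, and $F$ may look different on each of them. One might therefore expect that nothing can be said without a hypothesis such as regular variation. We show that universality does hold with no such hypothesis, once it is formulated correctly.

Assume only that $F(0)=0<F(x)$ for $x>0$, and center the counting process at the uniform rate. Theorem~\ref{thm:main} is a dichotomy governed by the condition
\begin{equation}\label{eq:H}\tag{H}
x\log F(x)\to0\qquad\text{as }x\downarrow0 .
\end{equation}
This is only a lower bound on $F$, which may be discrete, singular or lacunary. Under \eqref{eq:H}, the functional central limit theorem (FCLT) holds, with a Brownian bridge limit and an explicit scaling, along a set of $n$ of logarithmic density one. If also $F(x)=O(x^\gamma)$ for some $\gamma>0$, the set has natural density one. If $F$ lies between two positive powers of $x$ near zero, there are only $O(N^{1-\delta})$ exceptions up to $N$. When \eqref{eq:H} fails, there is a subsequence along which the number of arrivals stays within a tight distance of a deterministic schedule. The threshold is sharp: for inverse Gaussian distributions, where $x\log F(x)$ tends to a negative constant, this tightness holds along the full sequence.

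Theorem~\ref{thm:unique} then shows that, for every such $F$ and every scaling, \emph{a limit along the full sequence can only be a multiple of the Brownian bridge}. Processes with exchangeable increments have many other possible limits \cite{Ka73}, including bridges with jumps and variance mixtures, and all of them are excluded. The result is delicate, since a variance mixture can be the limit along a set of density one (Example~\ref{ex:mixture}). We do not give a criterion for convergence along the full sequence; Proposition~\ref{prop:fclt} gives sufficient conditions.

The usual way to prove a conditioned limit theorem is to tilt the distribution exponentially and apply a local limit theorem. Here the conditioning confines the tilted sum to a window that can be much shorter than the spacing of the atoms of $F$, and no local limit theorem is available. We use only a crude lower bound for the probability of the window, and show that every non-Gaussian configuration is less likely still. The concentration that this requires is obtained for most $n$ from a convexity property of the tilted variance and the Hardy--Littlewood maximal inequality. In Section~\ref{sec:queue} we apply the results to the workload of a single server queue.

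\paragraph{Existing Literature}
Liggett \cite{Li68} proved invariance principles for random walks conditioned on a typical endpoint. Diaconis and Freedman \cite{DF88} studied the conditional law of the summands in smooth exponential families. Our conditioning is more extreme, because the mean step tends to the edge of the support. In this regime Jain and Pruitt \cite{JP87} found the logarithmic asymptotics of the lower tail of the sum in general, and its exact asymptotics under stochastic compactness. The closest conditioned limit theorems are those of Kortchemski and Marzouk \cite{KM}, and of Broniatowski and Cao \cite{BC}. The former obtain Brownian bridge limits for integer valued walks whose mean step tends to zero, assuming atoms at $0$ and $1$, or to infinity, assuming a $\Delta$-analytic generating function. The latter prove a Gibbs principle for extreme upper deviations, for densities with smooth and regular tails. Both rest on local limit theorems. Balkema, Kl\"uppelberg and Resnick \cite{BKR99} classified the limits of a single tilted variable, which are normal or gamma.

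Several ingredients below are classical. The change of measure is Cram\'er's, and the convexity property is Pearson's inequality between skewness and kurtosis. The idea of controlling a tilted law outside an exceptional set of parameters comes from Wiman--Valiron theory, in the probabilistic form of Rosenbloom \cite{Ro62}. The choice of tilts in Proposition~\ref{prop:rigid} is a P\'olya peak argument. From \cite{HJW17} we take the model, and the approach through exchangeability and \cite[Theorem 24.2]{Bi68}. We use none of its limit theorems.

\section{Notation}

Let $\xi,\xi_1,\xi_2,\dots$ be independent with distribution function $F$. Throughout,
\[
F(0)=0<F(x)\qquad\text{for all }x>0 .
\]
Put $S_k=\xi_1+\dots+\xi_k$ and $A(t)=\max\{k\ge0:S_k\le t\}$. Our conditions on $F$ are invariant under a change of time unit, so we take the horizon to be $[0,1]$. Let $\sA_n=\{A(1)=n\}$ and $\bP_n=\bP(\cdot\mid\sA_n)$. This is well defined for large $n$. Indeed, choose $z\in(0,1)$ with $F(z)<1$, a point $x\in(0,z/2)$ of the support, and $k$ with $kx\in(1-z,1)$. Then $\sA_n$ occurs if $k$ gaps are close to $x$, the next $n-k$ are very small, and $\xi_{n+1}>z$. Under $\bP_n$ the vector $(\xi_1,\dots,\xi_n)$ is exchangeable.

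We write $\iota(t)=t$, and $\|\cdot\|$ for the uniform norm on $[0,1]$. Weak convergence in $D[0,1]$ is denoted by $\To$; all limits are continuous. The processes $W$ and $W^0$ are an independent standard Brownian motion and Brownian bridge. A set $G\subset\mathbb N$ has logarithmic density one if $\sum_{n\le N,\,n\notin G}1/n=o(\log N)$. The letters $c,C$ denote positive constants, and $a\gg b$ means $a/b\to\infty$.

\section{The Conditioned Gamma Model}\label{sec:gamma}

We begin with a case that can be solved exactly. It shows that the scaling has to depend on $F$.

\begin{proposition}\label{prop:gamma}
If $F$ is a gamma distribution with shape $\alpha>0$, then $(A-n\iota)/\sqrt n\To\alpha^{-1/2}W^0$ under $\bP_n$.
\end{proposition}

\begin{proof}
The vector $(\xi_i/S_n)_{i\le n}$ is independent of $(S_n,\xi_{n+1})$, so conditioning on $\sA_n$ does not change its law. By Donsker's theorem, $\sqrt{\alpha n}\,(S_{\floor{n\cdot}}/S_n-\iota)\To W^0$. The conditional density of $S_n$ is proportional to $s^{\alpha n-1}$ times a fixed function that is bounded above and away from zero on $[0,1]$. Hence $n(1-S_n)$ is tight, and $\sqrt{\alpha n}\,(S_{\floor{n\cdot}}-\iota)\To W^0$. The result follows by inversion, as in the proof of Lemma~\ref{lem:exch}(i) below.
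\end{proof}

\section{Conditioned Renewal Model}

For general $F$ the shape of the sample is no longer independent of its sum. We compare $\bP_n$ with a product measure instead.

\subsection{A Tilted Sample Space}

For $\theta>0$ let
\[
L(\theta)=-\log\bE e^{-\theta\xi},\qquad M(\theta)=-\log\bE[\xi e^{-\theta\xi}].
\]
Under $\bQ_\theta$, with expectation $\bE_\theta$, let the $\xi_i$ be independent with law $e^{L(\theta)-\theta x}F(dx)$. This law has mean $m=L'$ and variance $\sigma^2=-m'>0$. Its size-biased version has mean $\mu=M'$. Both $m$ and $\mu$ decrease strictly to $0$ as $\theta\to\infty$, while $M\to\infty$. Define
\[
V=\frac{\sigma^2}{m}=\mu-m,\qquad u=\log\frac1m=M-L,\qquad\text{so that }u'=V .
\]
Since $L$ and $M$ are concave, $L(0+)=0$ and $M(1)>0$, for large $\theta$ we have
\begin{equation}\label{eq:concave}
\theta m\le L\le M,\qquad \theta\mu\le2M .
\end{equation}
We put $Y=\xi-m$ and $Y_i=\xi_i-m$. For $0<x<\bE\xi$, let $v(x)$ be the value of $\sigma^2$ at the tilt for which $m=x$.

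For large $n$ define $\theta_n$ by $m(\theta_n)=1/n$. At this tilt $S_n$ has mean $1$ and variance $V$. The scaling in our FCLT is
\begin{equation}\label{eq:bn}
b_n=n\sqrt{V(\theta_n)}=n^{3/2}\sigma(\theta_n).
\end{equation}

\begin{lemma}\label{lem:H}
Condition \eqref{eq:H} is equivalent to $L=o(\sqrt\theta)$, and to $\theta m^2\to0$, as $\theta\to\infty$. If \eqref{eq:H} holds and $F(x)=O(x^\gamma)$ for some $\gamma>0$, then $M=o(\sqrt\theta)$. If $x^{\gamma'}\le F(x)\le x^\gamma$ for small $x$, with $\gamma,\gamma'>0$, then $M=O(\log\theta)$.
\end{lemma}

\begin{lemma}[Change of Measure]\label{lem:tilt}
(i) Let $\theta>0$ and $w\ge0$ satisfy $F(w)\le1/2$ and $p:=\bQ_\theta(1-w\le S_n\le1)>0$. Put $\Gamma=\theta w+\log(2/p)$. Then, for $B\in\sigma(\xi_1,\dots,\xi_n)$ and $y\geq0$,
\begin{equation}\label{eq:transfer}
\bP_n(B)\le e^{\Gamma}\bQ_\theta(B),\qquad \bP_n(1-S_n>y)\le e^{\Gamma-\theta y}.
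\end{equation}
(ii) Let $n\to\infty$ along a sequence, with $\theta=\theta_n$. Suppose that $\tau:=\theta\sqrt V\to\infty$, and that $\bE_\theta|Y|^3=O(h\sigma^2)$ for some $h=o(\sqrt V)$. Then \eqref{eq:transfer} holds with $\Gamma=O(\theta h+\log\tau)=o(\tau)$. In particular, $(1-S_n)/\sqrt V\to0$ in $\bP_n$-probability.
\end{lemma}

\subsection{Asymptotics of Conditioned Renewal Processes}

Exchangeability reduces the problem to one about the unordered gaps.

\begin{lemma}\label{lem:exch}
For each $n$ in a sequence, consider a law under which $\sA_n$ holds almost surely and $(\xi_1,\dots,\xi_n)$ is exchangeable.

(i) Suppose that $d_n\to0$, $nd_n\to\infty$ and, in probability,
\begin{equation}\label{eq:three}
\frac{1-S_n}{d_n}\to0,\qquad \max_{i\le n}\frac{|\xi_i-1/n|}{d_n}\to0,\qquad \sum_{i\le n}\frac{(\xi_i-1/n)^2}{d_n^2}\to1 .
\end{equation}
Then $(A-n\iota)/(nd_n)\To W^0$.

(ii) If $n(1-S_n)$ and $n^2\sum_{i\le n}(\xi_i-S_n/n)^2$ are tight, then so is $\|A-n\iota\|$.
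\end{lemma}

We verify \eqref{eq:three} in two situations. In the following definition, all quantities are evaluated at $\theta=\theta_n$ unless another argument is shown.

\begin{definition}
A sequence of integers $n\to\infty$ is \emph{regular} if
\begin{itemize}
\item[(R1)] $V/m^2\to\infty$ and $\theta^2V\to\infty$, and
\item[(R2)] there are $r=r_n\in(0,\min(\sigma,m/2)]$ such that $v\le5\sigma^2$ on $[m-r,m+r]$ and $m\sigma^2M/r^2\to0$.
\end{itemize}
It is \emph{clustered} if $\mu\gg m$ and there are $s=s_n\in(0,\theta)$ such that
\[
\mu(\theta\pm s)/\mu\to1,\qquad s\mu\gg\log(1/\mu),\qquad s\sqrt\mu\gg\theta\mu .
\]
\end{definition}

Along a clustered sequence, most of the horizon is filled by about $1/\mu$ gaps of length about $\mu$, and the arrivals come in large bursts between them. This case is needed when $F$ is close to having an atom at zero.

\begin{proposition}\label{prop:fclt}
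Along any regular or clustered sequence, $b_n\to\infty$ and $(A-n\iota)/b_n\To W^0$ under $\bP_n$.
\end{proposition}

The next lemma is the key step. It shows that regularity is automatic for most $n$.

\begin{lemma}\label{lem:block}
For a large power of two $N$, let $a=1/(2N)$ and
\[
\eps_N=\sup\{\mu M+\theta m^2+1/\theta:\ a\le m(\theta)\le3a\}.
\]
There are sets of integers $E_N\subset[N,2N)$, with $|E_N|\le CN\eps_N^{1/4}$, that have the following property. Every sequence $n\to\infty$ with $n\in[N,2N)\setminus E_N$ and $\eps_N\to0$ is regular.
\end{lemma}

\begin{proposition}\label{prop:density}
Under \eqref{eq:H} there is a set $G=G_1\cup G_2$ of logarithmic density one such that $G_1$ is finite or regular, and $G_2$ is finite or clustered. If also $F(x)=O(x^\gamma)$ for some $\gamma>0$, then $G$ can be taken to have natural density one. If $x^{\gamma'}\le F(x)\le x^\gamma$ for small $x$, with $\gamma,\gamma'>0$, it can be taken to omit only $O(N^{1-\delta})$ integers up to $N$, for some $\delta>0$.
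\end{proposition}

The other side of the dichotomy uses the following condition on a tilt $\theta$:
\begin{equation}\label{eq:peak}
\theta m(\theta)^2\ge c,\qquad |m(\theta+s)-m(\theta)|\le K|s|\,\frac{m(\theta)}{\theta}\quad\text{for }|s|\le\theta/3 .
\end{equation}

\begin{proposition}[Rigidity]\label{prop:rigid}
(i) For any $c,K>0$ there is an integer $j$ with the following property. If $\theta\to\infty$ through values satisfying \eqref{eq:peak}, then $\|A-n\iota\|$ is tight under $\bP_n$ along $n=\floor{1/m(\theta)}-j$.

(ii) If \eqref{eq:H} fails, there are $c,K>0$ such that \eqref{eq:peak} holds for arbitrarily large $\theta$.
\end{proposition}

These statements combine to give the two main theorems.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $F(0)=0<F(x)$ for $x>0$, and define $b_n$ by \eqref{eq:bn}.

(i) If \eqref{eq:H} holds, there is a set $G$ of logarithmic density one along which $b_n\to\infty$ and
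\[
\frac{A-n\iota}{b_n}\To W^0\qquad\text{under }\bP_n .
\]
If also $F(x)=O(x^\gamma)$ for some $\gamma>0$, then $G$ can be taken to have natural density one. If $x^{\gamma'}\le F(x)\le x^\gamma$ for small $x$, with $\gamma,\gamma'>0$, it can be taken to omit only $O(N^{1-\delta})$ integers up to $N$, for some $\delta>0$.

(ii) If \eqref{eq:H} fails, there is a sequence $n\to\infty$ along which $\|A-n\iota\|$ is tight under $\bP_n$.
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:fclt} and~\ref{prop:density}, and part (ii) from Proposition~\ref{prop:rigid}.
\end{proof}

\begin{theorem}[Uniqueness of the Limit]\label{thm:unique}
Let $F(0)=0<F(x)$ for $x>0$, and let $c_n>0$ be arbitrary. Suppose that the finite dimensional distributions of $(A-n\iota)/c_n$ under $\bP_n$ converge, as $n\to\infty$ through all integers, to those of a real valued process $Z$. Then $c_n\to\infty$, and $Z$ has the finite dimensional distributions of $\beta W^0$ for a constant $\beta\ge0$. If $\beta>0$, then \eqref{eq:H} holds and $b_n/c_n\to\beta$ along $G$.
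\end{theorem}

\begin{proof}
Suppose that $c_n\to c_\infty\in[0,\infty)$ along a subsequence. Then $A(t)-nt$ converges in law along it, for each $t$. Since $A(t)$ is an integer,
\[
e^{-2\pi int}=\bE\big[e^{2\pi i(A(t)-nt)}\mid\sA_n\big],
\]
so the left side converges for every $t\in[0,1]$. It then converges in $L^2[0,1]$, which is impossible for an orthonormal sequence. Hence $c_n\to\infty$.

If \eqref{eq:H} fails, Theorem~\ref{thm:main}(ii) gives $Z(t)=0$ almost surely for each $t$. If \eqref{eq:H} holds, apply Theorem~\ref{thm:main}(i). Tightness at $t=1/2$ shows that $b_n/c_n$ is bounded on $G$. For any of its limit points $\beta$, the process $Z$ is distributed as $\beta W^0$, so the limit point is unique.
\end{proof}

It remains to prove the lemmas and propositions. We use the Hardy--Littlewood maximal inequality in the following form \cite[Chapter I]{St70}. For integrable $f\ge0$ on $\mathbb R$ and $\rho>0$, there is a set of Lebesgue measure at most $3\|f\|_1/\rho$ outside which
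\begin{equation}\label{eq:HL}
\int_{x-y}^{x+y}f\le2\rho y\qquad\text{for all }y>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
We have $e^{-\theta x}F(x)\le e^{-L(\theta)}\le F(x)+e^{-\theta x}$. The first inequality, with $x=\eps/\sqrt\theta$ and $\eps$ arbitrary, shows that \eqref{eq:H} implies $L=o(\sqrt\theta)$. The second, with $\theta=x^{-2}$, gives the converse. The equivalence with $\theta m^2\to0$ follows from $\theta m(\theta)\le L(\theta)=\int_0^\theta m$.

If $F(y)\le Cy^\gamma$ for all $y$, choose $y$ with $Cy^\gamma=F(x)/2$. Then $\bE[\xi;\xi\le x]\ge yF(x)/2$, and so
\[
M(\theta)\le\theta x+(1+1/\gamma)\log(1/F(x))+O(1).
\]
Take $x=\eps/\sqrt\theta$ and $x=1/\theta$ for the last two claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
(i) Let $\psi(y)=e^{-\theta y}(1-F(y))\one_{\{y\ge0\}}$. Integrating out $\xi_{n+1}$ and changing measure gives
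\[
\bP_n(B)=\frac{\bE_\theta[\psi(1-S_n);B]}{\bE_\theta\,\psi(1-S_n)} .
\]
The denominator is at least $pe^{-\theta w}/2=e^{-\Gamma}$, and both bounds follow.

(ii) By the Berry--Esseen theorem, the distribution function of $(S_n-1)/\sqrt V$ under $\bQ_\theta$ is uniformly within $Ch/\sqrt V$ of the standard normal one. Take $w=6Ch+1/\theta$. Then $w=o(\sqrt V)$, and in particular $w\to0$. For large $n$,
\[
p\ge\frac{w}{3\sqrt V}-\frac{2Ch}{\sqrt V}=\frac1{3\tau}.
\]
Now apply (i). The last claim follows on taking $y=\eps\sqrt V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
(i) We use \cite[Theorem 24.2]{Bi68}. It states that if $\zeta_{n1},\dots,\zeta_{nn}$ are exchangeable, and $\sum_i\zeta_{ni}\to0$, $\max_i|\zeta_{ni}|\to0$ and $\sum_i\zeta_{ni}^2\to1$ in probability, then $B_n:=\sum_{i\le\floor{n\cdot}}\zeta_{ni}\To W^0$. Take $\zeta_{ni}=(\xi_i-1/n)/d_n$. For $t\in[0,1]$,
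\[
A(t)/n-t=-d_nB_n(A(t)/n)-(t-S_{A(t)}).
\]
The last bracket lies between $0$ and $\max(\xi_1,\dots,\xi_n,1-S_n)$, which is $o(d_n)$ in probability. Thus $\|A/n-\iota\|\to0$ in probability. The claim follows from the random time change theorem and the symmetry of $W^0$.

(ii) Condition on the unordered gaps, so that their order is uniform. Let $R_k=S_k-kS_n/n$ and $\Sigma=\sum_i(\xi_i-S_n/n)^2$. Then $R_k/(n-k)$, $k<n$, is a martingale, and the conditional variance of $R_k$ is at most $\Sigma$. Apply Doob's inequality up to time $\lceil n/2\rceil$, and do the same for the reversed order. This bounds the conditional mean of $\max_kR_k^2$ by $C\Sigma$. Hence $n\max_k|S_k-k/n|$ is tight. Finally, $\|A-n\iota\|\le1+n\max_{k\le n}|S_k-k/n|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fclt}]
Take $\theta=\theta_n$. We verify \eqref{eq:three} with $d_n=\sqrt V$. In both cases $V\le\mu\to0$ and $b_n=\sqrt V/m\to\infty$. We fix $\eps\in(0,1)$ and write $\tau=\theta\sqrt V$.

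\medskip
\noindent\emph{Regular sequences.} Let $h=\sigma^2/r\ge\sigma$ and $\kappa=\sqrt V/h$. Then (R1) gives $\tau\to\infty$, and (R2) gives $\kappa^2\gg M\to\infty$.

The function $s\mapsto m(\theta-s)$ has derivative $v(m(\theta-s))$. By (R2), it therefore stays in $[m-r,m+r]$ for $|s|\le s_0:=1/(5h)$. Hence $\log\bE_\theta e^{sY}\le\frac52\sigma^2s^2$ for these $s$. Since $\sigma s_0\le1/5$, we get $\bE_\theta\cosh(s_0Y)-1\le3\sigma^2s_0^2$. Using $z^2e^{|z|/2}\le C(\cosh z-1)$, we conclude that
\begin{equation}\label{eq:expmom}
\bE_\theta\big[Y^2e^{|Y|/(10h)}\big]\le C\sigma^2,\qquad \bE_\theta\big[|Y|^3e^{|Y|/(20h)}\big]\le Ch\sigma^2 .
\end{equation}
Lemma~\ref{lem:tilt}(ii) now gives the first limit in \eqref{eq:three}, and gives \eqref{eq:transfer} with
\[
\Gamma=O(\tau/\kappa+\log\tau)=o(\tau).
\]

For $D>0$ let $X_i=Y_i^2\one_{\{|Y_i|\le D\}}$. If $|\lambda|\le1/(20hD)$, then $X_i^2e^{|\lambda|X_i}\le D|Y_i|^3e^{|Y_i|/(20h)}$. So \eqref{eq:expmom} yields $\log\bE_\theta e^{\lambda X_1}\le\lambda\bE_\theta X_1+C\lambda^2hD\sigma^2$. Take $|\lambda|$ to be a small multiple of $\eps/(hD)$ and recall that $n\sigma^2=V$. We obtain
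\begin{equation}\label{eq:bern}
\bQ_\theta\Big(\Big|\sum_{i\le n}X_i-n\bE_\theta X_1\Big|>\eps V\Big)\le2\exp\big(-c\eps^2\kappa\sqrt V/D\big).
\end{equation}
By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\tau=O(M)$.} Here $\Gamma=O(M/\kappa+\log M)=o(\kappa)$. Take $D=\eps\sqrt V$. By \eqref{eq:expmom},
\[
V-n\bE_\theta X_1=n\bE_\theta[Y^2;|Y|>D]\le CVe^{-\eps\kappa/10},\qquad \bQ_\theta\big(\max_i|Y_i|>D\big)\le C\eps^{-2}e^{-\eps\kappa/10}.
\]
The last bound and the bound \eqref{eq:bern} still tend to zero after multiplication by $e^\Gamma$. So, with $\bP_n$-probability tending to one, $\max_i|Y_i|\le\eps\sqrt V$ and $|\sum_iY_i^2-V|\le2\eps V$.

\emph{Case 2: $\tau\gg M$.} Take $D=2M/\theta=o(\sqrt V)$. By \eqref{eq:concave} we have $D\ge m$, so $|Y|>D$ implies $\xi\ge|Y|>D$. Since $ne^{L}=e^{M}$,
\[
n\bE_\theta[e^{\theta\xi/2};\xi>D]=e^M\,\bE[e^{-\theta\xi/2};\xi>D]\le1 .
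\]
This has two consequences. First, $V-n\bE_\theta X_1\le4/\theta^2=o(V)$. Second, the sum $R=\sum_i\xi_i\one_{\{\xi_i>D\}}$ satisfies $\bE_\theta e^{\theta R/2}\le(1+1/n)^n\le e$. Therefore
\[
\bP_n(R>\eps\sqrt V)\le e^{\Gamma+1-\eps\tau/2}\to0 .
\]
In \eqref{eq:bern} we now have $\kappa\sqrt V/D=\kappa\tau/(2M)$. This is much larger than both $\tau/\kappa$ and $\sqrt\tau$, because $\kappa^2\gg M$ and $\tau\gg M$. It is therefore much larger than $\Gamma$, and $\sum_iX_i/V\to1$ in $\bP_n$-probability. Since $\max_i|Y_i|\le\max(D,R)$ and $0\le\sum_iY_i^2-\sum_iX_i\le R^2$, this proves \eqref{eq:three}.

\medskip
\noindent\emph{Clustered sequences.} Here $V\sim\mu$. Let $\bE^*f(\xi)=n\bE_\theta[\xi f(\xi)]$ denote expectation under the size-biased law. Since $M'=\mu$ is monotone,
\[
\bE^*e^{\pm s\xi}=e^{M(\theta)-M(\theta\mp s)}=e^{\pm s\mu+o(s\mu)},\qquad\text{and so}\qquad\bE^*e^{s|\xi-\mu|}\le2e^{o(s\mu)} .
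\]
Now let $X=\xi\one_{\{|\xi-\mu|>\eps\mu\}}$ and $\lambda=\eps s/4$. On $\{X>0\}$ we have $\xi\le2|\xi-\mu|/\eps$, and hence
\[
\lambda X\le s|\xi-\mu|/2\le s|\xi-\mu|-\eps s\mu/2 .
\]
Because $s\mu\gg\log(1/\mu)$, it follows that for large $n$
\begin{equation}\label{eq:star}
\bE^*[e^{\lambda X};X>0]\le\mu .
\end{equation}
Thus $n(\bE_\theta e^{\lambda X}-1)\le n\lambda\bE_\theta[Xe^{\lambda X}]\le\lambda\mu$. If $X_i$ is defined from $\xi_i$ in the same way, then for large $n$
\begin{equation}\label{eq:cluster}
\bQ_\theta\Big(\sum_{i\le n}X_i>\eps\sqrt\mu\Big)\le e^{\lambda\mu-\lambda\eps\sqrt\mu}\le e^{-\eps^2s\sqrt\mu/8}.
\end{equation}
By \eqref{eq:star} again, and since $\lambda\mu\to\infty$,
\[
n\bE_\theta|Y|^3\le\bE^*\xi^2+m^2\le4\mu^2+\mu/\lambda^2+m^2=O(\mu V).
\]
Also $\tau\ge s\sqrt V\to\infty$. So Lemma~\ref{lem:tilt}(ii) applies with $h=\mu$. It gives the first limit in \eqref{eq:three}, and $\Gamma=O(\theta\mu+\log(1/\mu))=o(s\sqrt\mu)$. Hence the event in \eqref{eq:cluster} has vanishing $\bP_n$-probability. On its complement, $\max_i\xi_i\le\max(2\mu,\eps\sqrt\mu)$ and
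\[
\Big|\sum_i\xi_i^2-\mu S_n\Big|\le\eps\mu S_n+\sum_iX_i(X_i+\mu)\le3\eps\mu .
\]
Since $\sum_iY_i^2=\sum_i\xi_i^2+O(m)$ and $m=o(\mu)$, this proves \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
In this proof we regard $\theta,\mu,M,V$ as functions of the mean $x=m$. Then $\mu$ is increasing, $\theta$ and $M$ are decreasing, and $d\theta/dx=-1/v$. The increasing function $g(x)=v(x)+x^2=x\mu(x)$ is convex. Indeed, differentiating the cumulants gives $v'=\bE_\theta Y^3/\sigma^2$ and
\[
g''=\sigma^{-6}\big(\sigma^2\Var_\theta(Y^2)-(\bE_\theta Y^3)^2\big)\ge0,
\]
by the Cauchy--Schwarz inequality.

If $\eps_N>1/16$, let $E_N$ be the whole block. Otherwise let $\eta=1/\floor{\eps_N^{-1/4}}$, so that $\eta\le1/2$ and $\eps_N\le\eta^4\le16\eps_N$. Divide $(a,2a]$ into $1/\eta$ intervals $I=(p,p+\eta a]$, and for each of them put $q=p+3\eta a\le3a$. We discard three sets of points.

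\emph{Step 1.} Discard the intervals for which $\mu(p)<6a<\mu(q)$. There are at most three. For each remaining interval,
\begin{equation}\label{eq:muM}
\mu(q)M(x)\le6\eps_N\qquad(x\in I).
\end{equation}
This is clear if $\mu(q)\le6a$, since then $\mu(q)\le6x\le6\mu(x)$. Suppose instead that $\mu(p)\ge6a$. For $y\in[p,q]$ we then have $V=\mu-y\ge\mu/2$, so $|dM/dy|=\mu/(yV)\le2/y$. Hence $M(x)\le M(q)+2\log3\le2M(q)$ for large $N$, and \eqref{eq:muM} follows again.

\emph{Step 2.} Since $g$ is increasing and convex,
\[
\int_{p-\eta a}^{p+2\eta a}g''\le g'(p+2\eta a)\le\frac{g(q)}{\eta a}\le\frac{3\mu(q)}\eta .
\]
Apply \eqref{eq:HL} to $g''$ restricted to this range, with $\rho=\mu(q)/(\eta^3a)\ge1$. After discarding a subset of $I$ of measure at most $9\eta^2a$, the remaining $x\in I$ satisfy
\[
v(x+y)+v(x-y)-2v(x)\le g(x+y)+g(x-y)-2g(x)\le\rho y^2\qquad(0\le y\le\eta a).
\]
Let $r_0=\sqrt{v(x)/\rho}$. Since $v(x)\le2a\mu(q)$, we have $r_0^2\le2\eta^3a^2\le\eta^2a^2$. Using $v\ge0$ and \eqref{eq:muM}, we obtain
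\begin{equation}\label{eq:good1}
v\le3v(x)\ \text{ on }[x-r_0,x+r_0],\qquad \frac{xv(x)M(x)}{r_0^2}=x\rho M(x)\le\frac{12\eps_N}{\eta^3}\le12\eta .
\end{equation}

\emph{Step 3.} Changing variables to $\theta$ gives
\[
\int_a^{2a}\Big(\frac{x^2}{V}+\frac1{\theta^2V}\Big)dx=\int_{\theta(2a)}^{\theta(a)}\Big(x^3+\frac x{\theta^2}\Big)d\theta\le8a^3\theta(a)+\frac{2a}{\theta(2a)}\le10a\eps_N .
\]
So, after discarding a set of measure at most $10\eta a$,
\begin{equation}\label{eq:good2}
\frac{x^2}{V(x)}+\frac1{\theta(x)^2V(x)}\le\frac{\eps_N}\eta\le\eta^3 .
\end{equation}

\emph{Step 4.} In total we have discarded measure at most $22\eta a$. The intervals $(1/(n+1),1/n]$ with $N\le n<2N$ partition $(a,2a]$, and each has length at least $a^2$. Let $E_N$ be the set of $n$ whose interval has been discarded entirely. Then $|E_N|\le44\eta N$.

Now let $n\to\infty$ with $n\notin E_N$ and $\eta\to0$. Choose a retained point $x$ in the interval of $n$. It remains to pass from $x$ to $1/n$. We have $0\le1/n-x\le2x^2$, and by \eqref{eq:good1} and \eqref{eq:good2},
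\[
(x^2/r_0)^2=x\rho\cdot x^2/V(x)\to0 .
\]
The function $y\mapsto v(x+y)+y^2$ is convex, and its values on $[-r_0,r_0]$ lie in $[0,4v(x)]$. It therefore differs from $v(x)$ by at most $3v(x)|y|/r_0$ there. Since $r_0^2\le v(x)$, it follows that $v/v(x)\to1$ uniformly on $[x,1/n]$. As $M(1/n)\le M(x)$, \eqref{eq:good1} gives (R2) with $r=r_0/2$. Finally,
\[
\theta(x)-\theta_n=\int_x^{1/n}\frac{dy}{v(y)}=O\big(x/V(x)\big)=o\big(V(x)^{-1/2}\big),
\]
so \eqref{eq:good2} gives (R1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Suppose first that $F(x)=O(x^\gamma)$. By \eqref{eq:concave} we have $\mu M\le2M^2/\theta$ and $\theta m^2\le M^2/\theta$. So $\eps_N\to0$ by Lemma~\ref{lem:H}, and we take $G=G_1$ to be the set of large integers outside $\bigcup_NE_N$. If $F$ lies between two powers, then $\log(1/m)\le M=O(\log\theta)$. Hence $\theta\ge m^{-c}$, and $\eps_N$ is bounded by a negative power of $N$. This proves the last two claims.

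Now assume only \eqref{eq:H}. Recall that $M=L+u$. If $L\le u$, then $M\le2u$. If $L>u$, then $\mu M\le2M^2/\theta\le8L^2/\theta$, which tends to zero. Therefore, as $\theta\to\infty$,
\begin{equation}\label{eq:split}
\mu M\le2\mu u+o(1),\qquad\text{and so}\qquad\theta\mu\le2M\le4u+1/\mu .
\end{equation}
Write $\mu[u]$ for $\mu$ as a decreasing function of $u$, and note that $u(\theta_n)=\log n$. Let $U$ be a large power of two, and consider the $n$ with $U\le\log n<2U$. It suffices to assign them to $G_1$ or $G_2$, apart from a set on which $\sum1/n=o(U)$.

(a) Suppose that $\mu[\log n-2]<U^{-6/5}$, and let $[N,2N)$ be the dyadic block containing $n$. The range $a\le m\le3a$ in Lemma~\ref{lem:block} is contained in $\log n-2\le u\le2U+1$. So $\eps_N\to0$ as $U\to\infty$, uniformly over such $n$, by \eqref{eq:split} and Lemma~\ref{lem:H}. Put $n$ in $G_1$ unless $n\in E_N$. Then $G_1$ is finite or regular. Each block loses $o(N)$ integers, and there are $O(U)$ blocks, so the loss in $\sum1/n$ is $o(U)$.

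(b) Suppose that $\mu[\log n]\ge U^{-6/5}$. Define
\[
\mu_0=\mu[U],\qquad\delta=\mu_0^{1/8},\qquad\mu_j=\mu_0e^{-j\delta},\qquad\Delta_j=U\mu_j^{1/4}\qquad(j\ge0),
\]
and define $u_j$ by $\mu[u_j]=\mu_j$. Then $\log n\in[u_j,u_{j+1})$ for some $j$ with $\mu_j\ge U^{-6/5}$, and so with $\Delta_j\ge1$. Put $n$ in $G_2$ unless $\log n$ is within $\Delta_j$ of $u_j$ or $u_{j+1}$. The loss in $\sum1/n$ is
\[
O\Big(\sum_j\Delta_j\Big)=O(U\mu_0^{1/4}/\delta)=o(U).
\]
For $n\in G_2$ let $s=\Delta_j/\mu_j$. On $[u_j,u_{j+1}]$ we have $du/d\theta=V\le\mu_j$. So the tilts $\theta_n\pm s$ are positive, and they correspond to values of $u$ in this interval. Consequently, with $\mu=\mu(\theta_n)$, we have $\mu(\theta_n\pm s)/\mu\to1$ and $s\sim U\mu^{-3/4}$. From $\mu\ge U^{-6/5}$ we get $\mu\gg m$ and $s\mu\ge cU^{7/10}\gg\log(1/\mu)$. By \eqref{eq:split},
\[
\theta_n\mu\le8U+1/\mu\le8U+U^{9/10}\mu^{-1/4}=o(U\mu^{-1/4})=o(s\sqrt\mu).
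\]
Thus $G_2$ is finite or clustered.

For the $n$ covered by neither (a) nor (b), $\log n$ lies in an interval of length $2$. They contribute $O(1)$ to $\sum1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
(i) Condition \eqref{eq:peak} gives $\sigma^2\le Km/\theta$, and $\log\bE_\theta e^{sY}\le Kms^2/(2\theta)$ for $|s|\le\theta/3$. Chernoff's bound shows that, for a constant $c_1=c_1(K)>0$, the variable
\[
H=c_1\theta\min(Y^2/m,|Y|)
\]
satisfies $\bQ_\theta(H>z)\le2e^{-z}$ for all $z>0$. Hence $\bE_\theta e^{H/2}\le3$.

Fix an integer $j\ge\sqrt{2K/c}$, and let $n=\floor{1/m}-j$. Under $\bQ_\theta$, the mean of $S_n$ lies in $(1-(j+1)m,1-jm]$, and its variance is at most $K/\theta\le j^2m^2/2$. By Chebyshev's inequality, Lemma~\ref{lem:tilt}(i) applies with $w=(2j+1)m$ and $p\ge1/2$. Thus $\Gamma\le(2j+1)\theta m+\log4$. Also $\theta m\ge c/m\ge cn$. Defining $H_i$ from $Y_i$, we find for a sufficiently large constant $C$ that
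\[
\bP_n(1-S_n>Cm)\le e^{\Gamma-C\theta m}\to0,\qquad \bP_n\Big(\sum_{i\le n}H_i>C\theta m\Big)\le e^{\Gamma}3^ne^{-C\theta m/2}\to0 .
\]
Outside the second event, $\sum_i\min(Y_i^2/m^2,|Y_i|/m)\le C/c_1$. This bounds each $|Y_i|/m$, and therefore bounds $\sum_iY_i^2/m^2$ by a constant. Since $m\le1/n$ and $\sum_i(\xi_i-S_n/n)^2\le\sum_iY_i^2$, Lemma~\ref{lem:exch}(ii) applies.

(ii) By Lemma~\ref{lem:H}, there is $c>0$ such that $t'm(t')^2\ge2c$ for arbitrarily large $t'$. Given such a $t'$, let $t$ maximize $tm(t)$ over $[1,t']$. The maximum is at least $\sqrt{2ct'}$, so $t\to\infty$ as $t'\to\infty$. By maximality,
\[
tm(t)^2\ge\frac{(t'm(t'))^2}{t}\ge2c,\qquad m(t/4)\le4m(t).
\]
Thus $\int_{t/4}^t\sigma^2\le3m(t)$. Apply \eqref{eq:HL} to $\sigma^2\one_{[t/4,t]}$ with $\rho=40m(t)/t$. The exceptional set has measure less than $t/4$, so some $\theta\in[t/2,3t/4]$ lies outside it. For $0\le s\le\theta/3\le t/4$,
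\[
m(\theta-s)-m(\theta+s)\le80sm(t)/t\le80sm(\theta)/\theta .
\]
Also $\theta m(\theta)^2\ge tm(t)^2/2\ge c$. This is \eqref{eq:peak} with $K=80$.
\end{proof}

\subsection{Sharpness}

The first example exhibits the transition at \eqref{eq:H} within classical families.

\begin{example}\label{ex:stable}
Let $F$ be the one-sided stable law with $L(\theta)=\theta^\gamma$, where $0<\gamma<1$. Then $m=\gamma\theta^{\gamma-1}$ and $V=(1-\gamma)/\theta$, and $v$ is a power function. If $\gamma<1/2$, the full sequence is regular, with $r=\sigma$. So the Brownian bridge limit holds along all $n$, with $b_n$ a constant multiple of $n^{(1-2\gamma)/(2-2\gamma)}$. If $\gamma\ge1/2$, then \eqref{eq:peak} holds for all large $\theta$, so $\|A-n\iota\|$ is tight along all $n$.

The same tightness holds for the inverse Gaussian laws, for which $L(\theta)=\alpha(\sqrt{\beta+\theta}-\sqrt\beta)$ with $\alpha,\beta>0$. For these, $x\log F(x)\to-\alpha^2/4$. Thus the limit $0$ in \eqref{eq:H} cannot be replaced by any negative constant.
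\end{example}

Next, the exceptional set in Theorem~\ref{thm:main}(i) cannot be removed.

\begin{example}\label{ex:exceptional}
Let $F$ be the mixture of the uniform laws on $[2^{-j}(1-4^{-j}),2^{-j}]$, $j\ge2$, with weights proportional to $8^{-j^2}$. It has a bounded density, and $F(x)\ge\exp(-C\log^2x)$ near zero. So the FCLT holds along a set of natural density one.

Take $n=2^k$ and $\theta=9kn\log2$. The tilted mass of component $k+i$, divided by that of component $k$, is at most $8^{-i^2}n^{\phi(i)}$, where
\[
\phi(i)=-6i+9\big(1-\tfrac{15}{16}2^{-i}\big).
\]
The function $\phi$ is concave, with $\phi(0)>0$ and $\phi(\pm1)<-6/5$. So $\phi(i)<-6/5$ for all integers $i\ne0$. Hence, with $\bQ_\theta$-probability tending to one, all $n$ gaps lie in $[1/n-n^{-3},1/n]$. Lemma~\ref{lem:tilt}(i) with $w=n^{-2}$ has $\Gamma=O(1)$, so the same is true under $\bP_n$. Therefore $\bP_n(\|A-n\iota\|\le2)\to1$ along $n=2^k$. Theorem~\ref{thm:unique} forces $c_n\to\infty$, so no scaling gives a nonzero limit along the full sequence.
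\end{example}

Finally, Theorem~\ref{thm:unique} becomes false if convergence is assumed only along a set of density one.

\begin{example}\label{ex:mixture}
There is an $F$ such that $n^{-1/4}(A-n\iota)\To\zeta W^0$ along a set of natural density one, where $\zeta$ is uniform on $\{1,2\}$ and independent of $W^0$. By Theorem~\ref{thm:main}(i), this $F$ violates \eqref{eq:H}.

For large $k$, let $J_k$ be the set of $n$ for which both numbers $(1\pm3n^{-1/4})/n$ lie in $(2^{-k-1},2^{-k})$. The union of the $J_k$ has density one. For $n\in J_k$ and $z\in\{1,2\}$, form a vector of length $n$ that has $\floor{n/2}$ coordinates equal to each of $(1\pm zn^{-1/4})/n$, and one coordinate $1/n$ if $n$ is odd. Perturb it by at most $n^{-3}$ in each coordinate, keeping its sum equal to $1$, and call the result $x^{n,z}$. Do this so that the number $1$, together with the first $n-1$ coordinates of all the vectors $x^{n,z}$ with $n\in J_k$, forms a rationally independent family. Call the coordinates of these vectors the atoms of level $k$. They are distinct and lie in $(2^{-k-1},2^{-k})$. By rational independence, a multiset of atoms of level $k$ with sum $1$ must use all coordinates of any given vector equally often. It is therefore exactly one of the vectors.

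Give each atom $x$ of level $k$ the weight $\exp(-\lambda_k(2^{-k}-x))$, and let $F$ be the normalized sum over all levels. We choose the $\lambda_k$ inductively. Let $n\in J_k$, and consider the finitely many $n$-tuples $(x_i)$ of atoms of level at most $k$ with $\sum_ix_i\le1$. The product weight of such a tuple is $\exp(-\lambda_k\sum_i(2^{-k}-x_i)_+)$ times a factor that does not depend on $\lambda_k$. Moreover,
\[
\sum_i(2^{-k}-x_i)_+\ge n2^{-k}-1,
\]
with equality exactly for the $2\cdot n!$ orderings of $x^{n,1}$ and $x^{n,2}$. These orderings all have the same weight. The remaining factor in $\bP_n$, namely $1-F(1-S_n)$, equals $1$ for them and is at most $1$ for any other tuple. For large $\lambda_k$, the other tuples thus have relative weight at most $1/k$, for every $n\in J_k$. The total weight of level $j$ tends to zero as $\lambda_j\to\infty$. So the later $\lambda_j$ can be chosen to keep the total mass finite, and to add relative weight at most $1/k$.

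It follows that the law of the gaps under $\bP_n$ is within $2/k$, in total variation, of that of a uniform ordering of $x^{n,\zeta}$. Lemma~\ref{lem:exch}(i), applied given $\zeta=z$ with $d_n=zn^{-3/4}$, proves the claim.
\end{example}

\section{An Application to Transient Workload Analysis}\label{sec:queue}

Consider a single server that starts empty, works at unit speed, and receives jobs at the epochs $S_1,\dots,S_n$ under $\bP_n$. Job $i$ brings work $\nu_i/n$. The $\nu_i\ge0$ are i.i.d., independent of the arrivals, with mean $1$ and variance $\varsigma^2\in(0,\infty)$. The workload on $[0,1]$ is $Z_n=\Phi(X_n)$, where
\[
X_n(t)=\frac1n\sum_{i\le A(t)}\nu_i-t,\qquad \Phi(x)(t)=x(t)+\sup_{s\le t}(-x(s))_+ .
\]

\begin{proposition}\label{prop:queue}
Let $F(0)=0<F(x)$ for $x>0$.

(i) Suppose that \eqref{eq:H} holds, and let $n\to\infty$ within the set $G$ of Theorem~\ref{thm:main}. If $b_n/\sqrt n\to\beta\in[0,\infty)$, then $\sqrt nZ_n\To\Phi(\varsigma W+\beta W^0)$. If $b_n/\sqrt n\to\infty$, then $(n/b_n)Z_n\To\Phi(W^0)$.

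(ii) If \eqref{eq:H} fails, then $\sqrt nZ_n\To\Phi(\varsigma W)$ along the sequence of Theorem~\ref{thm:main}(ii).

(iii) Let $c_n>0$ be arbitrary. If the finite dimensional distributions of $c_nZ_n$ converge along the full sequence, then the limits are those of $\Phi(\alpha W+\beta W^0)$ for some constants $\alpha,\beta\ge0$.
\end{proposition}

\begin{proof}
Write
\[
nX_n(t)=\sum_{i\le A(t)}(\nu_i-1)+(A(t)-nt).
\]
In (i) and (ii) we have $\|A/n-\iota\|\to0$ in probability. By Donsker's theorem, the first term differs uniformly from $\sum_{i\le\floor{nt}}(\nu_i-1)$ by $o(\sqrt n)$ in probability. The latter process is independent of $A$, and converges to $\varsigma W$ after division by $\sqrt n$. Parts (i) and (ii) now follow from Theorem~\ref{thm:main}, since $\Phi$ is Lipschitz and positively homogeneous.

For (iii), parts (i) and (ii) provide a subsequence and constants $c_n'$ such that $c_n'Z_n\To\Phi(\alpha'W+\beta'W^0)$ along it, with $(\alpha',\beta')\ne(0,0)$. This limit is positive at $t=1/2$ with positive probability, so $c_n/c_n'$ is bounded on the subsequence. Pass to a limit point of this ratio and use homogeneity.
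\end{proof}

\subsection{Comparison with conventional heavy-traffic approximation}

In the usual heavy-traffic limit of the $GI/GI/1$ queue, the arrivals contribute a Brownian motion whose variance parameter is the squared coefficient of variation of $F$. In Proposition~\ref{prop:queue}(i) they contribute a Brownian bridge with variance parameter
\[
\frac{b_n^2}{n}=\frac{\sigma^2(\theta_n)}{m(\theta_n)^2}.
\]
This is the squared coefficient of variation of the \emph{tilted} law, and it can be computed from the Laplace transform of $F$. It equals $1$ for Poisson traffic, which recovers the model with independent uniform arrival times \cite{HJW14}. It equals $1/\alpha$ for gamma traffic of shape $\alpha$.

For the stable and inverse Gaussian laws of Example~\ref{ex:stable}, the arrival fluctuations are $o(\sqrt n)$ along the full sequence. The workload limit is then the reflected Brownian motion $\Phi(\varsigma W)$, as it would be for deterministic arrivals. So the form of the diffusion model proposed in \cite{HJW17} is universal in the sense of Proposition~\ref{prop:queue}(iii), but the weight of its bridge component depends on the inter-arrival distribution and may vanish.

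\begin{thebibliography}{99}
\bibitem{BKR99} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick (1999). Limit laws for exponential families. \emph{Bernoulli} \textbf{5}, 951--968.
\bibitem{Bi68} P. Billingsley (1968). \emph{Convergence of Probability Measures}. Wiley, New York.
\bibitem{BC} M. Broniatowski and Z. Cao (2012). A conditional limit theorem for random walks under extreme deviation. arXiv:1206.6951.
\bibitem{DF88} P. Diaconis and D. A. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} \textbf{1}, 381--410.
\bibitem{HJW14} H. Honnappa, R. Jain and A. R. Ward (2014). On transitory queueing. arXiv:1412.2321.
\bibitem{HJW17} H. Honnappa, R. Jain and A. R. Ward (2017). Conditioned functional limits and applications to queues. arXiv preprint, November 2017.
\bibitem{JP87} N. C. Jain and W. E. Pruitt (1987). Lower tail probability estimates for subordinators and nondecreasing random walks. \emph{Ann. Probab.} \textbf{15}, 75--101.
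\bibitem{Ka73} O. Kallenberg (1973). Canonical representations and convergence criteria for processes with interchangeable increments. \emph{Z. Wahrscheinlichkeitsth.} \textbf{27}, 23--36.
\bibitem{KM} I. Kortchemski and C. Marzouk (2021). Large deviation local limit theorems and limits of biconditioned trees and maps. arXiv:2101.01682.
\bibitem{Li85} U. Liberman (1985). An order statistic characterization of the Poisson renewal process. \emph{J. Appl. Probab.} \textbf{22}, 717--722.
\bibitem{Li68} T. M. Liggett (1968). An invariance principle for conditioned sums of independent random variables. \emph{J. Math. Mech.} \textbf{18}, 559--570.
\bibitem{Ro62} P. C. Rosenbloom (1962). Probability and entire functions. In \emph{Studies in Mathematical Analysis and Related Topics}, Stanford University Press, 325--332.
\bibitem{St70} E. M. Stein (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
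\end{thebibliography}

\end{document}
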